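# Lloyd's k-Means Method on the Line Takes Θ(kn²) Iterations in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of iterations of Lloyd's $k$-means method is a basic question in the theory of clustering. It can be exponential in every dimension $d\ge2$. On the line, the known lower bound is linear in the number of points $n$, and the known upper bounds are either exponential in $k$ or depend on the spread of the data. We show that the worst case over weighted inputs and tie-breaking rules is $\Theta(kn^2)$ for all $6\le k\le n$, and hence $\Theta(n^3)$ when $k$ is unrestricted. The upper bound holds for every way of breaking ties and handling empty clusters. The lower bound holds for a fixed deterministic rule, which reassigns a tied point only when the method would otherwise halt at a solution that is not a local minimum. We also show that $\Omega(kn)$ iterations, and so $\Omega(n^2)$, can be needed with no weights, no ties and no empty clusters.

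## 1 Introduction

Lloyd's method [Lloyd, 1982] is the standard algorithm for $k$-means clustering. It assigns every point to its nearest center, moves every center to the mean of its cluster, and repeats. It was designed for data on the line, where it is still widely used for scalar quantization. But how long can it run?

Dasgupta [2003] raised this as an open problem and proved a bound of $O(n)$ on the line for $k<5$. Har-Peled and Sadri [2005] gave a one-dimensional instance with two centers that takes $\Omega(n)$ iterations. They also proved an upper bound of $O(n\Delta^2)$ on the line, where the spread $\Delta$ is the ratio of the largest to the smallest distance between data points. Arthur and Vassilvitskii [2006] obtained a superpolynomial lower bound in high dimension, and Vattani [2011] obtained an exponential one in the plane. Polynomial bounds hold after a random perturbation of the input [Manthey and Röglin, 2009; Arthur et al., 2011].

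This leaves the line. To our knowledge, the best spread-free upper bound there for general $k$ is $n^{O(k)}$, obtained by counting partitions, and no superlinear lower bound has been published. Optimal clusterings on the line can be computed in polynomial time, but this says little about local search: the closely related Hartigan–Wong method can take exponentially many steps on the line [Manthey and van Rhijn, 2024]. We therefore ask:

> *What is the worst-case number of iterations of Lloyd's method on the line, as a function of $n$ and $k$?*

Our answer has three parts.

- No run has more than $kn(n+1)$ iterations in which a center moves.
- This is attained up to a constant factor, simultaneously in $n$ and $k$. Six centers suffice for quadratically many iterations, and linearly many centers give cubically many.
- Quadratically many iterations can occur on unweighted data without any degeneracy.

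### 1.1 Ties and local minima

A point is *tied* if it has two nearest centers. Ties are usually said to be broken arbitrarily, and our upper bound allows this.

A fixed point of the method that contains a tied point is never a local minimum of the $k$-means cost. Indeed, reassigning that point leaves the cost unchanged, and the receiving center can then be improved by an arbitrarily small movement. So an implementation that must return a local minimum has to release ties at some stage; see Selim and Ismail [1984] and Li et al. [2025]. Our cubic lower bound uses a cautious rule of this kind, which we call the *lazy rule*. Tied points stay where they are, and only when nothing else would change do the lightest of them switch sides.

### 1.2 Crossings and oscillations

On the line, each boundary between clusters responds monotonically to its two neighbors. In dynamical systems of this type, the number of crossings between two solutions cannot increase [Smillie, 1984]. We use a version of this principle in which the run is compared with $O(n^2)$ reference configurations. They are built by a shooting procedure similar to those of Lloyd [1982] and Max [1960]. Every movement of a center is charged to one reference, and no reference is charged more than $k$ times.

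The lower bound nests three motions. One boundary sweeps across $\Theta(n)$ points, one point per iteration. Its neighbors reverse its direction $\Theta(n)$ times. The remaining centers store $\Theta(k)$ pulses, each of which restarts the whole oscillation.

### 1.3 Our contributions

The *length* of a run is the number of iterations in which some cluster's center moves. Let $T(n,k)$ be the largest length of a run with at most $n$ weighted points on the line and at most $k$ centers.

**Theorem 1.1.** *For all $n$ and $k$, $T(n,k)\le kn(n+1)$.*

Our main result is the matching lower bound.

**Theorem 1.2.** *Let $k\ge6$ and $n\ge3k$. There is an instance with at most $n$ weighted points and at most $k$ centers on which the lazy rule runs for at least $kn^2/1500$ iterations, and no cluster becomes empty.*

Since $T$ is nondecreasing in $k$, the two theorems give $T(n,k)=\Theta(kn^2)$ uniformly for $6\le k\le n$.

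Theorem 1.2 uses both weights and ties. Without either, we prove a weaker bound, which is still quadratic for $k=\Theta(n)$.

**Theorem 1.3.** *Let $k\ge5$ and $n\ge2k$. There is an instance with at most $n$ distinct points of unit weight and at most $k$ centers on which Lloyd's method performs at least $kn/48$ iterations without meeting a tie or an empty cluster.*

## 2 Preliminaries

The data are points $x_1<\dots<x_n$ with positive weights. Repeated points are merged into one. For $a\le b$, we write $[a,b]$ for the interval $\{x_a,\dots,x_b\}$ and $\mu[a,b]$ for its weighted mean. This mean is strictly increasing in each of $a$ and $b$.

**Definition 2.1 (Run).** A run starts from a set $C_0$ of at most $k$ real centers. In iteration $t$, every point is assigned to a nearest center in $C_{t-1}$. The nonempty classes, which are intervals, are the *clusters*. The set $C_t$ consists of their means and possibly some arbitrary further centers, with $|C_t|\le k$. A cluster makes a *move* if its mean differs from the center to which it was assigned.

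The further centers allow the center of an empty cluster to be deleted, kept or relocated. If two consecutive partitions have the same number of clusters and are different, then some cluster makes a move: take the one that ends at the first boundary where they differ.

**Definition 2.2 (Lazy rule).** The run starts from a partition into intervals and their means. A tied point stays in its cluster if that is one of its two options, and goes left otherwise. If this would reproduce the previous partition, we say that the run is *at rest*. In that case all tied points of least weight switch clusters instead. A run that is at rest with no tied point stops.

It is convenient to design the lower bound in the following linear model.

**Definition 2.3 (Chain).** A chain has sites $1,\dots,s$. Each site has *levels* $v_0<\dots<v_r$ and *thresholds* $\theta_1<\dots<\theta_r$, which may differ from site to site. The threshold $\theta_i$ separates $v_{i-1}$ from $v_i$ and has *weight* $v_i-v_{i-1}$. A state $y$ gives each site one of its levels, and we put $y_0=y_{s+1}=0$. The *field* at site $j$ is
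$$h_j=y_{j-1}+2y_j+y_{j+1}.$$
In one step, all sites update simultaneously. A site goes to $v_i$, where $i$ is the number of its thresholds below its field. The exception is a field equal to a threshold $\theta_i$, which is then *tied*. In that case the site goes to $v_{i-1}$ if its current level is at most $v_{i-1}$, and to $v_i$ otherwise. If this changes no site, the chain is *at rest*, and the sites whose tied thresholds have least weight cross those thresholds instead.

## 3 Rulers and oscillations

### 3.1 The upper bound

For integers $0\le q<q'\le n+1$ and a real $\gamma$, call $(q,\gamma,q')$ a *link* if
$$\mu[q,q'-1]<\gamma<\mu[q+1,q'].$$
The first inequality is omitted when $q=0$, and the second when $q'=n+1$. In particular, $x_q<\gamma<x_{q'}$ whenever these points exist.

**Definition 3.1 (Ruler).** A ruler consists of indices $0=q_0<q_1<\dots<q_{r+1}=n+1$ and reals $\gamma_0,\dots,\gamma_r$ such that every $(q_j,\gamma_j,q_{j+1})$ is a link and
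$$\gamma_{j-1}+\gamma_j=2x_{q_j}\qquad(1\le j\le r).$$
The points $x_{q_1},\dots,x_{q_r}$ are its *marks*. The *window* of $x_{q_j}$ is $W_j=(\gamma_{j-1},\gamma_j)$.

The windows are disjoint, and each is symmetric about its mark.

**Lemma 3.2.** *Every link belongs to a ruler.*

*Proof.* Let $(q,\gamma,q')$ be a link with $q'\le n$. Put $\gamma'=2x_{q'}-\gamma$, so that $\gamma'>x_{q'}=\mu[q',q']$. Let $q''\le n+1$ be the largest index above $q'$ with $\mu[q',q''-1]<\gamma'$. If $q''\le n$, maximality gives
$$\gamma'\le\mu[q',q'']<\mu[q'+1,q''].$$
So $(q',\gamma',q'')$ is a link. We repeat until the index $n+1$ is reached, and extend to the left symmetrically. ∎

Fix a ruler, and let $\Phi(C)$ be the number of its windows that contain an element of $C$.

**Lemma 3.3.** *Suppose that no $\gamma_j$ lies in $C_t$. Then $\Phi(C_t)\ge\Phi(C_{t-1})$. The inequality is strict if some cluster of iteration $t$ contains exactly one mark and was assigned to a center outside the window of that mark.*

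*Proof.* Let $N$ be the number of clusters of iteration $t$ that contain a mark.

Suppose that $W_j$ contains a center of $C_{t-1}$. By the symmetry of $W_j$, every center nearest to $x_{q_j}$ lies in $W_j$. So sending each such window to the cluster of its mark is injective, and $\Phi(C_{t-1})\le N$. A cluster as in the statement is not in the image of this map, so its presence makes the inequality strict.

Now let $[a,b]$ be a cluster whose marks are $x_{q_i},\dots,x_{q_j}$. Monotonicity of $\mu$ gives
$$\gamma_{i-1}<\mu[q_{i-1}+1,q_i]\le\mu[a,b]\le\mu[q_j,q_{j+1}-1]<\gamma_j.$$
Hence its mean lies in the window of one of its own marks. Different clusters have different marks, so $N\le\Phi(C_t)$. ∎

*Proof of Theorem 1.1.* Consider a finite initial part of a run, and let $E$ be the finite set of all centers in it. Fix an interval $[a,b]$. For all $\gamma>\mu[a,b]$ sufficiently close to $\mu[a,b]$, the triple $(a,\gamma,b+1)$ is a link, and no element of $E$ lies in $(\mu[a,b],\gamma]$.

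Extend this link to a ruler. Each $\gamma_j$ is obtained from $\gamma$ by at most $n$ reflections in data points. After excluding finitely many values of $\gamma$, we may therefore assume that no $\gamma_j$ lies in $E$.

The only mark in $[a,b]$ is $x_a$, and its window ends at $\gamma$. Whenever $[a,b]$ is a cluster whose center moves left, the old center exceeds $\mu[a,b]$, and hence exceeds $\gamma$. By Lemma 3.3, $\Phi$ then increases strictly. Since $\Phi$ never decreases and $0\le\Phi\le k$, this happens at most $k$ times.

By reflection, the same holds for moves to the right. There are $n(n+1)/2$ intervals, so there are at most $kn(n+1)$ moves. ∎

**Remark.** The proof counts every move, including simultaneous ones. To match it up to a constant factor, a run must revisit a constant fraction of all intervals $\Omega(k)$ times each, while making only $O(1)$ moves in an average iteration.

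### 3.2 Realizing a chain

Heavy points make the dependence of the means on the boundaries almost linear. The next lemma removes the remaining error, including at ties.

**Lemma 3.4 (Realization).** *Consider a finite trajectory of a chain with $s$ sites and $N$ thresholds in total. Suppose that, along the trajectory, each threshold of each site $j$ is tied for at most one value of the triple $(y_{j-1},y_j,y_{j+1})$. Then there are $N+s+1$ weighted points on which the lazy rule with $s+1$ centers reproduces the trajectory step for step, with no empty cluster.*

*Proof.* Let $V_j$ be the set of levels of site $j$, with $V_0=V_{s+1}=\{0\}$. Choose $\eta>0$ so that, at each site, any two distinct numbers among the thresholds and the possible fields differ by more than $2\eta$. Let $M$ be large. We place two kinds of points.

- For $1\le j\le s+1$, an *anchor* of weight $M$ lies at $2j-1+(\max V_{j-1}+\min V_j)/M$.
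- For each threshold $\theta$ of site $j$, a point with the weight of $\theta$ lies at $2j+\xi_\theta/(2M)$. The number $\xi_\theta\in[\theta-\eta,\theta+\eta]$ is chosen below.

A state $y$ defines a partition as follows. Anchor $j$ belongs to cluster $j$. If site $j$ is at its level $v_i$, then its first $i$ points belong to cluster $j$, and its other points to cluster $j+1$.

Thus cluster $j$ has weight $y_j-\min V_j$ near $2j$, and weight $\max V_{j-1}-y_{j-1}$ near $2j-2$. Its first moment about $2j-1$, including the anchor, is $y_{j-1}+y_j+O(1/M)$. Its total weight is $M+O(1)$, so its mean is
$$c_j=2j-1+\frac{y_{j-1}+y_j}{M}+O(M^{-2}).$$
Consequently
$$\frac{c_j+c_{j+1}}2=2j+\frac{H_j}{2M},\qquad H_j=h_j+O(1/M).$$
The error is uniform in $y$ and $\xi$. The number $H_j$ is continuous in $\xi$ and depends on $y$ only through $(y_{j-1},y_j,y_{j+1})$.

Take $M$ so large that $|H_j-h_j|\le\eta$ always, and that all points and means are within $1/10$ of the integers at which they were placed. Then each anchor stays with its own center. The point of a threshold $\theta$ of site $j$ is nearest to $c_j$ if $\xi_\theta<H_j$, is nearest to $c_{j+1}$ if $\xi_\theta>H_j$, and is tied if $\xi_\theta=H_j$.

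It remains to choose $\xi$. If $\theta$ is tied somewhere along the trajectory, let $G_\theta(\xi)$ be the value of $H_j$ at the unique triple that ties it. Otherwise let $G_\theta(\xi)=\theta$. The map $G$ is continuous and sends the box $\prod_\theta[\theta-\eta,\theta+\eta]$ into itself. By Brouwer's theorem it has a fixed point $\xi$.

For this $\xi$, the numbers $H_j-\xi_\theta$ and $h_j-\theta$ have the same sign throughout the trajectory, and they vanish together. The weights also agree. So Definitions 2.2 and 2.3 prescribe the same step at every time. ∎

### 3.3 A tight construction

**The oscillator.** Fix $m\ge1$. Put $z_0=z'_0=0$ and, for $1\le p\le m$,
$$z_p=z_{p-1}+10m+2p,\qquad z'_p=z'_{p-1}+10m+2p+1.$$
All these numbers are at most $13m^2$. The oscillator has five consecutive sites $Z,A,B,A',Z'$, each with $m+1$ levels.

| Site | Levels ($0\le p\le m$) | Thresholds |
|---|---|---|
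| $Z$ | $z_p$ | $2z_p+4p-2$ separates $z_p$ from $z_{p+1}$ |
| $A$ | $4p-2$ | $z_p-5$ separates $4p-6$ from $4p-2$ |
| $B$ | $p$ | $2p-1$ separates $p-1$ from $p$ |
| $A'$ | $-4p$ | $-z'_p+m+1$ separates $-4p$ from $-4p+4$ |
| $Z'$ | $-z'_p$ | $-2z'_p-4p$ separates $-z'_{p+1}$ from $-z'_p$ |

Its *inputs* are the values immediately to the left of $Z$ and to the right of $Z'$. They are *on* if they equal $(0,0)$, and *off* if they equal $(-U,U)$, where $U=31m^2$. For $p-q\in\{0,1\}$, let $\langle p,q\rangle$ denote the state
$$(Z,A,B,A',Z')=\bigl(z_p,\;4p-2,\;m(p-q),\;-4q,\;-z'_q\bigr).$$

**Lemma 3.5.** *Suppose that the rest of the chain does not change, and that all its thresholds have weight at least $U$.*

1. *With the inputs on, the oscillator goes from $\langle0,0\rangle$ to $\langle m,m\rangle$ in $2m(m+2)$ steps. It then stays there with no tied threshold.*
2. *With the inputs off, it goes from $\langle m,m\rangle$ to $\langle0,0\rangle$ in two steps and stays there. No threshold of the oscillator is tied.*

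*Each threshold of the oscillator is tied for at most one triple.*

*Proof.* If $Z=z_p$, the field at $A$ lies between $z_p-4$ and $z_p+9m-4$. Since $z_{p+1}-z_p>9m+1$, the site $A$ goes to $4p-2$ without a tie. Similarly, if $Z'=-z'_q$, the field at $A'$ lies between $-z'_q-8m$ and $-z'_q+m$, and $A'$ goes to $-4q$ without a tie.

The field at $B$ is $2B+A+A'$, which is even and hence never tied. If $A+A'=2$, then $B$ rises by one in each step until it reaches $m$. If $A+A'=-2$, it falls by one in each step until it reaches $0$.

Let the inputs be on. Then the state $\langle p,q\rangle$ is at rest. Its tied thresholds are one of $Z$ with weight $10m+2p+2$, if $p<m$, and one of $Z'$ with weight $10m+2q+3$, if $q<m$. Both weights are less than $U$.

If $p=q<m$, the threshold of $Z$ is lighter, so $Z$ goes to $z_{p+1}$. Its new field $2z_{p+1}+4p-2$ lies strictly between the thresholds adjacent to that level, so $Z$ stays there. In the next step $A$ goes to $4p+2$. This ties the next threshold of $Z$, if there is one, but the chain is not at rest: $A+A'=2$, and $B$ rises for $m$ steps. We reach $\langle p+1,q\rangle$ after $m+2$ steps.

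If $p=q+1$, the threshold of $Z'$ is the lightest tied one. In the same way $Z'$ moves, then $A'$ moves, and then $B$ falls for $m$ steps. We reach $\langle p,q+1\rangle$ after $m+2$ steps. After $2m$ such transitions we are at $\langle m,m\rangle$, which proves the first claim. The only tied triples were $(0,z_p,4p-2)$ at $Z$ and $(-4q,-z'_q,0)$ at $Z'$, one for each threshold.

Now let the inputs be off. The field at $Z$ is at most $-U+26m^2+4m-2<-2$, which is below all its thresholds. The field at $Z'$ is at least $U-26m^2-4m>0$, which is above all its thresholds. So both sites go to $0$. One step later $A=-2$ and $A'=0$. Throughout, $A+A'=-2$, so $B$ stays at $0$. ∎

**The wires.** Fix $\ell\ge0$. To the left of $Z$ we attach a wire of $4\ell$ sites, numbered $1,\dots,4\ell$ outwards. Put $a_i=4^{i-1}U$. Wire site $i$ has two levels, $0$ (*on*) and $-a_i$ (*off*). Its single threshold is
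$$\begin{cases}-3a_i&\text{if $i$ is odd},\\ -4a_i&\text{if } i\equiv2\pmod4,\\ -\tfrac94a_i&\text{if } i\equiv0\pmod 4.\end{cases}$$
The boundary value $0$ beyond the last site counts as on. To the right of $Z'$ we attach the mirror image of this wire, with all levels and thresholds negated.

**Lemma 3.6.** *Each wire site copies the on/off status of its outer neighbor without a tie, except in the following two situations, in which its threshold is tied:*

- *$i\equiv2\pmod4$, the outer neighbor is off, and the site and its inner neighbor are on;*
- *$i\equiv0\pmod4$, the outer neighbor is on, and the site and its inner neighbor are off.*

*Proof.* By symmetry we consider the left wire. Let $i\ge2$. If the outer neighbor is on, the field is at least $-2a_i-a_{i-1}=-\frac94a_i$, with equality exactly when the site and its inner neighbor are off. If the outer neighbor is off, the field is at most $-a_{i+1}=-4a_i$, with equality exactly when the site and its inner neighbor are on.

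For $i=1$, the inner neighbor is $Z\in[0,13m^2]$. The field is at least $-2U$ when the outer neighbor is on, and at most $-4U+13m^2<-3U$ when it is off. Comparing these bounds with the thresholds proves the lemma. ∎

*Proof of Theorem 1.2.* For $1\le g\le2\ell$, call the wire sites $2g-1$ and $2g$ *block $g$*. Initially, in both wires, the odd blocks are on and the even blocks are off. The oscillator starts at $\langle0,0\rangle$. By Lemma 3.6, and because corresponding thresholds have equal weights, the two wires remain mirror images at all times.

For $1\le g\le2\ell+1$, say that the wires are in *phase $g$* if two conditions hold. Blocks $1,\dots,g-1$ are all on when $g$ is odd, and all off when $g$ is even. All other blocks have their initial status. The trajectory starts in phase 1, and the inputs of the oscillator are on exactly in the odd phases.

By Lemma 3.6, in phase $g$ the tied wire sites are $2g,2g+2,\dots,4\ell$, and the wires cannot change until one of them crosses its threshold. Their weights are at least $U$, so Lemma 3.5 applies. In an odd phase the oscillator runs from $\langle0,0\rangle$ to $\langle m,m\rangle$. In an even phase it returns to $\langle0,0\rangle$. In both cases the chain comes to rest with no tie in the oscillator.

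If $g\le2\ell$, the lightest tied thresholds now belong to site $2g$ of each wire, and these two sites switch. By Lemma 3.6 the change travels inwards and does not affect the sites further out. It may meet a tie at an inner site. The chain is then at rest and that site has the lightest tied threshold of its wire, so the change continues. The oscillator has no tie during this time, because its inputs have not yet changed. When the change reaches site 1, the wires are in phase $g+1$.

There are $\ell+1$ odd phases, so the trajectory has at least $2m^2(\ell+1)$ steps, each of which changes the state. Lemmas 3.5 and 3.6 verify the hypothesis of Lemma 3.4. The resulting instance has $8\ell+6$ centers and $16\ell+6+5m$ points.

Finally, take
$$\ell=\Bigl\lfloor\frac{k-6}{8}\Bigr\rfloor,\qquad m=\Bigl\lfloor\frac{n-2k+6}{5}\Bigr\rfloor.$$
This uses at most $k$ centers and $n$ points. We have $\ell+1\ge k/13$ and, since $n\ge3k$, also $m\ge n/15$. Therefore $2m^2(\ell+1)\ge kn^2/1500$. ∎

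### 3.4 Unit weights and no ties

We end this section with a construction that has no degeneracies. It starts from a slow two-center instance of the kind introduced by Har-Peled and Sadri [2005], and makes $\Theta(k)$ different boundaries cross it one after another. A *source* on the left supplies centers, and a *sink* on the right absorbs them. Fix $r,m\ge2$.

**The middle.** We define points $P=\{p_1,\dots,p_{2m}\}$ with $p_{2m+1-b}=-p_b$. For $b\le m$, let $S_b=-(p_1+\dots+p_b)$. The means of $P_{\le b}=\{p_1,\dots,p_b\}$ and $P_{>b}=P\setminus P_{\le b}$, and their midpoint, are
$$L_b=-\frac{S_b}{b},\qquad R_b=\frac{S_b}{2m-b},\qquad \beta_b=-\frac{S_b}{b}\cdot\frac{m-b}{2m-b}.$$
Set $p_1=-1$ and $p_{b+1}=(1+\varepsilon)\beta_b$ for $1\le b<m$.

When $\varepsilon=0$, we have $|p_{b+1}|<S_b/(2b)$. So both factors in $|\beta_b|$ decrease strictly with $b$, and $p_1<\dots<p_m<0$. By continuity we can fix $\varepsilon\in(0,1/4)$ such that the points are increasing and
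$$p_{b+1}<\beta_b<p_{b+2}\qquad(1\le b<m).\tag{1}$$
Put $\lambda=R_m=-L_m$. Then
$$-1=L_1<\dots<L_m<0<R_1<\dots<R_m=\lambda<1,\qquad p_2>\beta_1-\tfrac18>-\tfrac34.$$

**The source.** Let $\sigma=-2+\lambda/2$ and $\sigma_j=\sigma-4^{-j}\lambda/r$ for $1\le j\le r$. These points lie in $(-2,-3/2)$. Write $\Sigma_j=\{\sigma_j,\dots,\sigma_r\}$. A boundary between two singleton clusters does not move. Neither does a boundary between $\{\sigma_{j-1}\}$ and $\Sigma_j$, because $\sigma_j-\sigma_{j-1}=3(\sigma-\sigma_j)$.

**The sink.** Choose $\tau\in(R_{m-1},R_m)$ and put $D=3(m+1)$. The sink consists of
$$u_1=D+\tfrac23\tau,\qquad u_i=3D\,(12/5)^{i-2}\quad(2\le i\le2r).$$

**Lemma 3.7.** *Consider two adjacent clusters, each consisting of one or two sink points. If their sizes are $(1,2)$, the boundary between them advances by one point. Otherwise it does not move. No tie occurs.*

*Proof.* Consecutive sink points have ratio $5/12$, except that $1/3<u_1/u_2<5/12$. The case $(1,1)$ is immediate. For clusters $\{a,b\},\{c\}$, the midpoint of the means lies in $(b,c)$, because $c>2b$.

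For $\{a\},\{b,c\}$, the midpoint is below $c$. It exceeds $b$ because $2a+c>(\frac23+\frac{12}5)b>3b$.

For $\{a,b\},\{c,d\}$, the midpoint exceeds $b$. It is below $c$ because $a+b+d\le(\frac{25}{144}+\frac5{12}+\frac{12}5)c<3c$. ∎

Thus the word of cluster sizes in the sink evolves by replacing every factor $12$ by $21$ simultaneously. Let $g_i$ be the number of ones immediately preceding the $i$-th two. If all $g_i\le1$, one step replaces $(g_1,g_2,\dots)$ by $(0,g_1,g_2,\dots)$, truncated to the same length.

*Proof of Theorem 1.3.* Say that a partition has *type $j$* if its clusters are
$$\{\sigma_1\},\dots,\{\sigma_{j-1}\},\ \Sigma_j,\ P,$$
followed by a partition of the sink into $j$ pairs and some singletons, with all $g_i\le1$. We start from type $r$, with the sink split into $r$ pairs. We show that for $j\ge2$, type $j$ leads to type $j-1$ in $m+3$ iterations.

First consider the boundary between a center $c\in[0,\lambda]$ and the first sink cluster. The midpoint lies between $p_{2m}=1$ and $u_2$. If the sink cluster is $\{u_1\}$, the midpoint is below $u_1$. If it is $\{u_1,u_2\}$, the midpoint equals $u_1+(c-\tau)/2$. So among the centers $0,R_1,\dots,R_m$, only $R_m$ can capture $u_1$.

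*Iteration 1.* The midpoint between the means of $\Sigma_j$ and $P$ lies in $(-1,-3/4)$. So $\Sigma_j$ captures $p_1$ and nothing else. After this iteration $g_1=0$, so the first sink cluster is $\{u_1,u_2\}$. It remains so until iteration $m+2$.

*Iteration 2.* The mean of $\Sigma_j\cup\{p_1\}$ lies between $\sigma_1+1/(2r)$ and $-5/4$. Its midpoint with $\sigma_{j-1}$ is at least $\sigma_1+1/(4r)>\sigma$, and is below $p_1$. Its midpoint with $R_1$ exceeds $-1$ and is at most $\beta_1-1/8<p_2$. So we obtain the clusters $\Sigma_{j-1}$, $P_{\le1}$ and $P_{>1}$.

For the rest of the round, the boundary to the right of $\Sigma_{j-1}$ does not move. Indeed, the midpoint of its mean with any $L_b$ lies between $-3/2$ and $(\sigma-\lambda)/2<-1$.

*Iterations $3,\dots,m+1$.* By (1), the boundary inside $P$ advances by one point per iteration, until the clusters are $P_{\le m}$ and $P_{>m}$.

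*Iteration $m+2$.* Since $\beta_m=0$, the boundary inside $P$ stays. The center $R_m$ captures $u_1$, and the first sink cluster shrinks to $\{u_2\}$. Since $j\ge2$ and $g_1$ was $0$, this singleton is followed immediately by a pair.

*Iteration $m+3$.* The mean of $P_{>m}\cup\{u_1\}$ lies in $(3,u_1)$. Its midpoint with $L_m$ lies in $(1,u_1)$. Its midpoint with $u_2$ lies in $(u_1,u_2)$, because $u_2>2u_1$. So $P$ becomes a single cluster again, followed by $\{u_1\}$, while $\{u_2\}$ captures $u_3$. The sink now has $j-1$ pairs and all $g_i\le1$, so the partition has type $j-1$.

All comparisons were strict, and no cluster became empty. We obtain $(r-1)(m+3)$ iterations with $2r+1$ centers and $3r+2m$ points. Take $r=\lfloor(k-1)/2\rfloor$ and $m=\lfloor(n-3r)/2\rfloor$. For $k\ge5$ and $n\ge2k$ we have $r,m\ge2$, $r-1\ge k/6$ and $m+3\ge n/8$, which proves the theorem. ∎

## 4 Discussion

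Lloyd's method is polynomial on the line. Its worst case over weighted inputs and tie-breaking rules is $\Theta(kn^2)$, so no analysis that allows arbitrary weights and arbitrary tie-breaking can improve Theorem 1.1 by more than a constant factor.

We have not determined the worst case for runs without ties, or for unit weights. In these settings our bounds are $\Omega(kn)$ and $O(kn^2)$. In the cubic construction, ties are what allow pulses of opposite directions to wait until they are needed. It would be interesting to know whether a run without ties can exceed $n^2$ iterations by more than a constant factor.
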